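\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}_1(c)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\one}{\mathbf{1}}

\title{Noise as a Universal Substitute for Commitment\\ in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When individuals can pay to change their features, the most efficient classifier is randomized, and the institution using it is tempted to abandon it. Braverman and Garg (2020) gave examples in which noise in the features takes the place of commitment, and left open both the general case and the case of many classifiers. We study a regulator who knows only the manipulation cost and must choose \emph{one} noise for all institutions, populations and notions of qualification. No institution commits to anything. We compare its gain in efficiency over a constant decision with the gain of the best committed randomized classifier.

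The main results are the following.
\begin{itemize}
\item In the one-dimensional model of Braverman and Garg, one noise gives every institution \emph{exactly} its committed optimum whenever the cost has diminishing returns. For linear costs this is uniform noise. For every cost in their model, one noise gives every institution at least a quarter of its committed gain.
\item For metric costs in any dimension, a noise either makes every classifier immune to manipulation, or leaves some institution worse off, in every equilibrium, than a constant decision would.
\item For every metric cost, the best factor that a noise can guarantee equals, up to absolute constants, the least distortion of a random embedding of the cost into ultrametrics. This factor is $O(\log n)$ on $n$ features, the bound is tight on grids, and a noise within a constant of the best can be sampled in polynomial time.
\item The guarantees hold simultaneously in a market with any number of institutions, and outcomes do not depend on an individual's own cost of manipulation, provided that it is at least the cost used in the design.
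\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

People who are judged by a known rule adapt to it. Applicants pay for coaching and borrowers rearrange their accounts, often without becoming any more qualified. Strategic classification \cite{BS11,HMPW16} models this as a game between a Jury, who chooses a classifier, and contestants, who may change their features at a cost. Gaming does two kinds of harm in this game. It lowers accuracy, and it makes qualified contestants spend effort only to stay ahead of unqualified ones.

Braverman and Garg \cite{BG20} combined the two harms into one objective, \emph{efficiency}, and proved that it is maximized by a randomized classifier that rises too slowly for any manipulation to pay. They also explained why such a classifier is hard to use. Once the contestants have shown their true features, the Jury does better by dropping the lottery. The law may forbid lotteries in the first place. In a market with many Juries, no single one has much reason to keep her promise.

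They proposed to put the randomness into the features instead. A testing agency can report noisy scores, and each college can then do whatever it likes with them. They supported this proposal with a two-point example and a Gaussian example. They left its generalization, and the analysis of multiple classifiers, open.

For a single Jury whose objective is known, the right noise is easy to find: the agency tosses the Jury's optimal coin for her and reports only the outcome (see \cite{Whi19}). But one score report goes to many colleges, with different applicant pools and different standards, which the agency does not know. Nor can it simply publish one coin for each college. Each college would read the coins of the others, and together they can reveal the feature. The proposal therefore depends on the following question.
\begin{quote}
\emph{Is there a single noise, chosen from the manipulation cost alone, under which every Jury does about as well by acting greedily as she could by committing to her own best randomized classifier?}
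\end{quote}
We answer this question, up to absolute constants, for every one-dimensional cost considered in \cite{BG20} and for every metric cost on a finite feature space.

\subsection{Our contributions}

A \emph{task} consists of a population and a qualification function. The \emph{gain} of an outcome is its efficiency minus that of the better of accepting everyone and rejecting everyone. We use gain because a constant decision already has efficiency at least $1/2$. A noise is \emph{$D$-universal} if every task has an equilibrium, without commitment, whose gain is at least $1/D$ times that of the best committed classifier. The infimum of such $D$ is the \emph{price of noise} $\rho(c)$ of the cost $c$.

\subsubsection{One dimension}
In the model of \cite{BG20} the features are ordered, higher features are more qualified, and the cost is \emph{simple}: it is subadditive, and moving down is free.

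\begin{theorem*}[Informal statement of Theorem \ref{thm:line}]
Every simple cost has a $4$-universal noise. Every simple cost with diminishing returns has a $1$-universal noise. In the resulting equilibria the Jury is deterministic and nobody manipulates.
\end{theorem*}

The noise reports a grade on a randomly drawn grading scale. Diminishing returns covers every concave function of the increase in a score, including linear costs and fixed fees. For these costs the regulator loses nothing by being ignorant of the task, and the Jury loses nothing by being unable to commit. For general simple costs, a noise that keeps contestants truthful can be forced to lose a factor arbitrarily close to $2$ (Proposition \ref{prop:two}).

\subsubsection{Any dimension}
We then let the cost be any metric, such as a norm on feature vectors, and allow all tasks. A designer might hope to gain information by tolerating some gaming. Theorem \ref{thm:rigid} rules this out: a noise that is $D$-universal for any finite $D$ must make \emph{every} classifier immune to manipulation.

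This leads to our main theorem. Let $\Lambda(c)$ be the least expected distortion with which $c$ can be approximated from above by a random ultrametric, that is, by a random hierarchical clustering \cite{Bar96}.

\begin{theorem*}[Informal statement of Theorem \ref{thm:main} and Corollaries \ref{cor:log} and \ref{cor:grid}]
For every metric cost, $\rho(c)=\Theta(\Lambda(c))$. In particular, the price of noise on $n$ features is $O(\log n)$. On the grid $\{1,\dots,m\}^d$ with normalized $\ell_1$ cost it is $\Theta(d\log m)$, and for $d\ge2$ this is so even if qualification increases in every coordinate.
\end{theorem*}

The theorem holds for each cost separately, and its lower bound covers all noises and all equilibria. So one design is always optimal up to a constant: draw a hierarchical clustering, draw a level, and report the contestant's cluster. The main step is to extract a hierarchy from an arbitrary universal noise without losing a factor for the number of scales.

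\subsubsection{Markets and fairness}
Our noises do not depend on the task, so one public signal serves any number of Juries at once (Theorem \ref{thm:market}). Contestants may have arbitrary monotone preferences over sets of acceptances, and arbitrary personal costs above $c$. Equally qualified subpopulations get equal error rates. This extends the fairness result of \cite{BG20} from their Gaussian example to all tasks.

\subsection{Related Work}
The closest work is \cite{BG20}, from which we take the model, the notion of a stable classifier, and Proposition \ref{prop:bg}. Later work on randomization assumes that the Jury can commit. \cite{GG25} gives conditions under which mixtures of classifiers help, and \cite{ABY23,HMS26} study randomized online learners.

In economics, \cite{FK22} studies the value of committing to underuse manipulable data, and \cite{Bal19,PS22} design scores and tests for a receiver who cannot commit. \cite{Whi19} proves that a receiver with two actions can obtain her commitment payoff from a suitably garbled message. In these papers the signal is fitted to a given prior and a given receiver. We know of no earlier guarantee for one signal across all of them.

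Our question has a counterpart in differential privacy. The geometric mechanism is optimal for all Bayesian users of a count query \cite{GRS12}, and exact universality fails for richer queries \cite{BN10}. The constraint there is on likelihood ratios and is imposed. Ours is on total variation, as in individual fairness \cite{DHPRZ12}, and we derive it from equilibrium behavior.

We use several ideas from metric embeddings. Random ultrametrics are due to \cite{Bar96}, and the $O(\log n)$ bound to \cite{FRT04}. For tasks in which exactly half the population is qualified, our upper bound in Theorem \ref{thm:main} is close to the embedding of earthmover distance in \cite{Cha02}. The last step of our lower bound is the correlated sampling of \cite{KT02}, which \cite{MST23} also uses to build ultrametrics. In one dimension, Claim \ref{cl:realize} is a version of the cut decomposition of Kalmanson metrics \cite{CF98}, and the bisection in Claim \ref{cl:four} resembles the dyadic models of curves in \cite{HM12}. Proposition \ref{prop:two} is a finite form of the stability of $L_1$ \cite{KM81}.

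\subsection{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:line} treats one dimension. Section \ref{sec:rigid} shows that universal noise must exclude manipulation, and Section \ref{sec:metric} characterizes the price of noise for metric costs. Section \ref{sec:market} covers markets and fairness.

\section{Preliminaries}\label{sec:model}

The feature space $\X$ is finite, with $n\ge2$ elements. For $\mu,g\in\R^\X$ and $A\subseteq\X$, write $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$ and $\mu(A)=\sum_{x\in A}\mu(x)$. We write $\delta_x$ for the unit mass at $x$, $a^+=\max(a,0)$, and $\TV(p,p')=\frac12\|p-p'\|_1$. Signal spaces may be continuous. In that case, probabilities of signals are densities with respect to a common measure, and sums over signals are integrals.

\subsection{The Model}
A \emph{cost} is a function $c:\X\times\X\to[0,1]$ with $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$. Acceptance is worth $1$, so we cap larger costs at $1$. A \emph{task} is a distribution $\pi$ on $\X$ together with a function $h:\X\to[0,1]$, the probability that a contestant with true feature $x$ is qualified. We consider two settings.
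\begin{enumerate}
\item \emph{Simple costs.} Here $\X=\{1,\dots,n\}$ and $c(y,x)=0$ for $x\le y$. The tasks are those with $h$ nondecreasing. It follows that $c(x',y')\le c(x,y)$ whenever $x\le x'\le y'\le y$.
\item \emph{Metric costs.} Here $c(x,y)=c(y,x)>0$ for $x\ne y$, and all tasks are allowed. We write $c_{\min}$ for the least cost of a move.
\end{enumerate}
For a task, put $\mu(x)=\pi(x)(2h(x)-1)$. Every vector in $\R^\X$ is a positive multiple of such a $\mu$, even if $\pi$ is a fixed distribution of full support.

Suppose that presenting feature $y$ leads to acceptance with probability $q(y)$. In \cite{HMPW16}, a contestant at $x$ maximizes $q(y)-c(x,y)$. In \cite{BG20}, she maximizes $q(y)$ over $y=x$ and the strictly profitable moves. We allow either rule, with arbitrary random tie-breaking, and call the resulting distributions $\sigma=(\sigma_x)_{x\in\X}$ a \emph{response} to $q$. Both rules satisfy
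\begin{equation}\label{eq:resp}
\sigma_x(y)>0\ \Longrightarrow\ q(y)\ge\hat q(x),\qquad\text{where }\hat q(x)=\max_z\{q(z)-c(x,z)\}.
\end{equation}
For the second rule, this holds because either $\hat q(x)=q(x)$ or the maximizing $z$ is a strictly profitable move. Let
\[
\Lip=\{g:\X\to[0,1]\mid g(y)-g(x)\le c(x,y)\text{ for all }x,y\}.
\]
If $q\in\Lip$, then $\hat q=q$, and the \emph{truthful} response $\sigma_x=\delta_x$ is a response under both rules. Under the second rule it is the only one.

\emph{Efficiency} is accuracy minus the expected cost paid by qualified contestants:
\[
E(q,\sigma)=\sum_{x,y}\pi(x)\sigma_x(y)\Big[h(x)\big(q(y)-c(x,y)\big)+(1-h(x))\big(1-q(y)\big)\Big].
\]
The better constant decision has efficiency $E_0=\sum_x\pi(x)(1-h(x))+\mu(\X)^+$. The \emph{gain} is $G(q,\sigma)=E(q,\sigma)-E_0$. Our benchmark comes from Theorem 1 of \cite{BG20}, whose proof works for every cost.

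\begin{proposition}[\cite{BG20}]\label{prop:bg}
If $\sigma$ is a response to $q$, then $\hat q\in\Lip$ and $G(q,\sigma)\le\langle\mu,\hat q\rangle-\mu(\X)^+$. Hence the largest gain of a Jury who can commit is
\[
G^*(\mu)=\max_{g\in\Lip}\langle\mu,g\rangle-\mu(\X)^+\ \ge\ 0.
\]
\end{proposition}
\begin{proof}
We have $q\le\hat q\le1$, and the triangle inequality gives $\hat q\in\Lip$. If $\sigma_x(y)>0$, then $q(y)-c(x,y)\le\hat q(x)\le q(y)$. So the bracket in $E(q,\sigma)$ is at most $h(x)\hat q(x)+(1-h(x))(1-\hat q(x))$, which gives the inequality. Equality holds for $q\in\Lip$ and the truthful response.
\end{proof}

\subsection{Noise Without Commitment}
A \emph{noise} $K$ assigns to each feature $y$ a distribution $K_y$ over signals. A contestant first chooses $y$, and the Jury then sees only $s\sim K_y$. A classifier $f$ maps signals to $[0,1]$ and induces $q_f(y)=\sum_sK_y(s)f(s)$.

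A pair $(f,\sigma)$ is an \emph{equilibrium} if $\sigma$ is a response to $q_f$ and $f$ maximizes accuracy given $\sigma$. This is the stability notion of \cite[Section 4]{BG20}.\footnote{If the Jury could commit to a deterministic classifier, the question would be empty. The noise could append an independent uniform number to the feature, and she could use it to simulate any randomized classifier.} The noise is \emph{$D$-universal} if every task has an equilibrium of gain at least $G^*(\mu)/D$. The \emph{price of noise} $\rho(c)$ is the infimum of the $D\ge1$ for which a $D$-universal noise exists.

When contestants are truthful, the Jury's best reply has gain
\begin{equation}\label{eq:V}
V_K(\mu)=\sum_s\Big(\sum_x\mu(x)K_x(s)\Big)^+-\mu(\X)^+.
\end{equation}
Both $G^*$ and $V_K$ are positively homogeneous in $\mu$.

All the noises that we construct are \emph{roundings}. After a contestant has chosen her feature, a rounding draws a partition $P$ of $\X$ from a fixed distribution and reports $P$ and her cell. We write $\sep(x,y)$ for the probability that $x$ and $y$ lie in different cells. For a rounding,
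\begin{equation}\label{eq:round}
\TV(K_x,K_y)=\sep(x,y),\qquad V_K(\mu)=\Ex_P\sum_{B\in P}\mu(B)^+-\mu(\X)^+.
\end{equation}

\section{In One Dimension, One Noise Serves Every Jury}\label{sec:line}

We begin with an example. Let $\pi$ be uniform on $\{1,2,3\}$ and let $c(x,y)=(y-x)^+/2$. One Jury regards features $2$ and $3$ as qualified, and another only feature $3$. The classifiers $(\frac12,1,1)$ and $(0,0,\frac12)$ are optimal commitments for them, each with efficiency $5/6$. Now round to $\{1\},\{2,3\}$ or to $\{1,2\},\{3\}$ with equal probability. A step up changes the report only half the time, so it does not pay. Each Jury has accuracy $1$ on one partition and $2/3$ on the other. Both obtain $5/6$ from the same signal, and neither has promised anything.

To state the general result, call a simple cost \emph{submodular} if
\begin{equation}\label{eq:sub}
c(x,y)+c(x',y')\le c(x,y')+c(x',y)\qquad\text{whenever }x\le x'\le y'\le y.
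\end{equation}
This is diminishing returns: extending a move from $y'$ to $y$ adds no more to a long move than to a short one. It holds for $c(x,y)=\phi((a(y)-a(x))^+)$ whenever $a$ is nondecreasing and $\phi:[0,\infty)\to[0,1]$ is nondecreasing and concave with $\phi(0)=0$.

\begin{theorem}\label{thm:line}
For every simple cost $c$ there is a rounding into intervals, computable in polynomial time from $c$, under which every task has an equilibrium with a deterministic classifier, truthful contestants, and gain at least $G^*(\mu)/4$. If $c$ is submodular, the gain is exactly $G^*(\mu)$.
\end{theorem}

The proof has three steps. We show that it suffices to match separation probabilities to costs, that submodular costs can be matched exactly, and that every simple cost is close to a submodular one. \emph{Gap} $i$, for $1\le i<n$, is the gap between features $i$ and $i+1$.

\begin{claim}\label{cl:sep}
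Suppose that a rounding into intervals satisfies $c(x,y)/D\le\sep(x,y)\le c(x,y)$ for all $x<y$. Then every task has a truthful equilibrium of gain at least $G^*(\mu)/D$ in which the Jury uses a deterministic threshold on each partition.
\end{claim}
\begin{proof}
Since $h$ is nondecreasing, $\mu\le0$ on an initial segment of $\X$ and $\mu\ge0$ on the rest. At most one cell of a partition meets both parts. So the Jury has a best reply to truthful contestants that accepts an upper set of cells in each partition. The induced $q$ is nondecreasing, and $q(y)-q(x)\le\sep(x,y)\le c(x,y)$ for $x<y$. Thus $q\in\Lip$, and we have an equilibrium.

Let $M(i)=\mu(\{i+1,\dots,n\})$ for $0\le i\le n$, and let $b=\max(M(0),M(n))=\mu(\X)^+$. The sequence $M$ is first nondecreasing and then nonincreasing. So for $b<t<\max M$ we have $\{i:M(i)>t\}=\{x_t,\dots,y_t-1\}$ for some features $x_t<y_t$. On a given partition the Jury obtains the maximum of $M(i)-b$ over $i=0$, $i=n$ and the gaps $i$ that are cut. This exceeds $t-b$ exactly when $x_t$ and $y_t$ are separated. Hence
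\[
V_K(\mu)=\int_b^{\max M}\sep(x_t,y_t)\,dt.
\]
Any $g\in\Lip$ is nondecreasing. With $g(0)=0$ and $g(n+1)=1$, it is the convex combination of the functions $\one_{x>i}$ with weights $g(i+1)-g(i)$. Therefore
\[
\langle\mu,g\rangle-b\le\sum_{i=0}^n\big(g(i+1)-g(i)\big)(M(i)-b)^+=\int_b^{\max M}\big(g(y_t)-g(x_t)\big)dt\le\int_b^{\max M}c(x_t,y_t)\,dt.
\]
The last integral is at most $D\,V_K(\mu)$.
\end{proof}

\begin{claim}\label{cl:realize}
For every submodular simple cost $T$, some rounding into intervals has $\sep(x,y)=T(x,y)$ for all $x<y$.
\end{claim}
\begin{proof}
Put $W(x,y)=1-T(x,y)$ for $1\le x\le y\le n$, and $W(x,y)=0$ if $x=0$ or $y=n+1$. Give the interval $[a,b]\subseteq\X$ the weight
\[
\nu[a,b]=W(a,b)-W(a-1,b)-W(a,b+1)+W(a-1,b+1).
\]
This is nonnegative. We use \eqref{eq:sub} if $a>1$ and $b<n$, monotonicity of $T$ if exactly one of these holds, and $T\le1$ if neither does. By telescoping, the intervals containing both $x$ and $y$, where $x\le y$, have total weight $W(x,y)$. In particular, those containing any one feature have total weight $1$.

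View $[a,b]$ as an arc from node $a-1$ to node $b$. The arcs leaving $\{0,\dots,x-1\}$ have weight $1$ for each $x\in\X$, and none enter it. So $\nu$ is a unit flow from $0$ to $n$ in an acyclic graph, and hence a convex combination of paths. Each path is a partition into intervals. In the resulting rounding, $x$ and $y$ share a cell with probability $W(x,y)$.
\end{proof}

\begin{claim}\label{cl:four}
For every simple cost $c$ there is a submodular simple cost $T$ with $c/4\le T\le c$.
\end{claim}
\begin{proof}
For an interval of gaps $I=\{x,\dots,y-1\}$ write $c(I)=c(x,y)$, and let $c(\emptyset)=0$. By monotonicity and the triangle inequality, $c(I)$ is at most the total cost of any cover of $I$ by intervals.

We build a tree of intervals whose root is the set of all gaps. The \emph{pivot} of a nonempty interval $Q$ is the first gap $z\in Q$ for which the part of $Q$ up to and including $z$ costs at least $c(Q)/2$. Write $Q=L\cup\{z\}\cup R$ in order. Then $c(L)\le c(Q)/2$, and so
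\begin{equation}\label{eq:half}
c(L\cup\{z\})\ge c(Q)/2\qquad\text{and}\qquad c(\{z\}\cup R)\ge c(Q)/2.
\end{equation}
The children of $Q$ are $L$ and $R$. For any set $A$ of gaps, define $F_\emptyset(A)=0$ and
\[
F_Q(A)=\min\big\{c(Q),\ F_L(A)+c(\{z\})\one_{z\in A}+F_R(A)\big\}.
\]
Sums and truncations of monotone submodular set functions are monotone and submodular. So the function $F$ at the root is monotone and submodular, with $F(\emptyset)=0$. By induction, $F_Q(A)$ is the cost of some cover of $A\cap Q$ by intervals. Thus $F(I)\ge c(I)$ for every interval $I$.

For an upper bound, let $Q=L\cup\{z\}\cup R$ be the smallest tree interval containing a nonempty interval $I$. Then $z\in I$, so $I\cap L$ is a final segment of $L$. If it is nonempty, let $Q'\subseteq L$ be the smallest tree interval containing it. Then $I$ contains the pivot of $Q'$ and every later gap of $Q'$. By \eqref{eq:half}, $F_L(I)\le F_{Q'}(I)\le c(Q')\le2c(I)$. In the same way $F_R(I)\le2c(I)$. Hence
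\[
c(I)\le F(I)\le F_Q(I)\le4c(I)+c(\{z\}).
\]

It remains to remove the last term. Split every gap into $N$ pieces. Let the cost of an interval of pieces be that of its cheapest cover by original intervals, at their original costs, and by single pieces, at $1/N$ each. This is a simple cost. It agrees with $c$ on original intervals, because covering a whole gap by pieces costs $1$. Apply the construction to it and restrict $F$ to unions of original gaps. We obtain a monotone submodular function with $c(I)\le F(I)\le4c(I)+1/N$. Pass to a limit along a subsequence as $N\to\infty$, and put $T(x,y)=F(\{x,\dots,y-1\})/4$ for $x<y$ and $T(x,y)=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Take $T=c$ if $c$ is submodular, and take $T$ from Claim \ref{cl:four} otherwise. Apply Claims \ref{cl:realize} and \ref{cl:sep}. The gain cannot exceed $G^*(\mu)$, by Proposition \ref{prop:bg}. The conditions on $T$ are polynomially many linear inequalities, so $T$ can be found by linear programming. The flow decomposes into $O(n^2)$ paths in polynomial time.
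\end{proof}

In words, \emph{under diminishing returns, one grading scheme is at least as efficient, for every Jury, as any classifier combined with any other noise, with or without commitment.}

\emph{Remark}: Let $\X\subset\R$ and $c(x,y)=\min\{1,(y-x)^+/\ell\}$. A grid of spacing $\ell$ with a uniform offset has $\sep(x,y)=c(x,y)$ for $x<y$. Reporting the right end of the cell is the same as adding uniform noise on $[0,\ell]$. So for the linear costs that \cite{BG20} paired with Gaussian noise, uniform noise is optimal for all tasks at once.

Without submodularity, keeping contestants truthful can cost a factor of $2$, whatever the form of the noise.

\begin{proposition}\label{prop:two}
For every $1\le D<2$ there is a simple cost for which no noise gives every task a truthful equilibrium of gain at least $G^*(\mu)/D$.
\end{proposition}
\begin{proof}
Take features $x_1<\dots<x_N<y_1<\dots<y_N$. Let $c(x_i,y_j)=1$ if $i<j$, and let every other upward move cost $1/2$. This cost is monotone under inclusion of intervals and is subadditive, so it is simple. Suppose that $K$ is a noise with the stated guarantee.

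For $a<b$, put half the population on each of $a$ and $b$, and let $h=\one_{x\ge b}$. Then $G^*=c(a,b)/2$, attained by $g=c(a,\cdot)$. In a truthful equilibrium, the Jury's best reply has $q(b)-q(a)=\TV(K_a,K_b)$, and the gain is half of this. The guarantee and \eqref{eq:resp} give $c(a,b)/D\le\TV(K_a,K_b)\le c(a,b)$. Hence
\[
\Sigma:=\sum_{i\ne j}\frac{\TV(K_{x_i},K_{y_j})}{j-i}\ \ge\ \Big(\frac1D-\frac12\Big)\sum_{i<j}\frac1{j-i}\ \ge\ \Big(\frac1D-\frac12\Big)N(\ln N-1).
\]
Let $\varphi_a$ be the indicator of $\{(s,t):0<t<K_a(s)\}$. It is a unit vector in $L_2$, and $\TV(K_a,K_b)=1-\langle\varphi_a,\varphi_b\rangle$. Thus $\Sigma=-\sum_{i\ne j}\langle\varphi_{x_i},\varphi_{y_j}\rangle/(j-i)$. Hilbert's inequality \cite{HLP52} gives $|\sum_{i\ne j}\alpha_i\beta_j/(j-i)|\le4\|\alpha\|_2\|\beta\|_2$ for real vectors $\alpha,\beta$. Applying it at each $(s,t)$ and then using Cauchy--Schwarz gives $\Sigma\le4N$. This is a contradiction for large $N$.
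\end{proof}

\section{Can a Universal Noise Tolerate Manipulation?}\label{sec:rigid}

In this section and the next, $c$ is a metric. Call a noise \emph{manipulation-proof} if
\[
\TV(K_x,K_y)\le c(x,y)\qquad\text{for all }x,y.
\]
Equivalently, $q_f\in\Lip$ for every classifier $f$. This seems to ask for much more than universality does. Universality concerns only classifiers that arise in equilibrium, it permits manipulation, and it lets us choose the best equilibrium. Nevertheless the condition is necessary.

\begin{theorem}\label{thm:rigid}
Let $c$ be a metric cost and $K$ a noise.
\begin{enumerate}
\item If $K$ is manipulation-proof, then every task has a truthful equilibrium with a deterministic classifier and gain $V_K(\mu)$, and no equilibrium has larger gain.
\item If $\TV(K_x,K_y)>c(x,y)$, then for every $\pi$ with $\pi(x),\pi(y)>0$ there is an $h$ for which every equilibrium has negative gain. For this task, $\mu$ is a positive multiple of $\delta_y-\delta_x$.
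\end{enumerate}
Consequently, $K$ is $D$-universal if and only if it is manipulation-proof and $V_K(\mu)\ge G^*(\mu)/D$ for all $\mu\in\R^\X$.
\end{theorem}
\begin{proof}
For the first part, accept the signals with $\sum_x\mu(x)K_x(s)>0$. This is a best reply to truthful contestants, and they have no reason to move. In any equilibrium $\hat q_f=q_f$, so by Proposition \ref{prop:bg} the gain is at most $\langle\mu,q_f\rangle-\mu(\X)^+\le V_K(\mu)$.

For the second part, let $\gamma=\TV(K_x,K_y)-c(x,y)\in(0,1)$ and $p=\min(\pi(x),\pi(y))$. Fix $0<\epsilon<\gamma p\,c_{\min}/8$. Choose $h$ so that $\mu=\epsilon(\delta_y-\delta_x)$. Then $h(x),h(y)\in[\frac14,\frac34]$. Suppose that an equilibrium $(f,\sigma)$ has nonnegative gain, and let $a=(1-\sigma_x(x))+(1-\sigma_y(y))$.

Given $\sigma$, a classifier $f'$ has accuracy $E_0+\epsilon\langle\sigma_y-\sigma_x,q_{f'}\rangle\le E_0+\epsilon$. Qualified contestants pay at least $p\,c_{\min}a/4$ in expectation. So $a\le4\epsilon/(p\,c_{\min})<\gamma/2$.

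For every $f'$, the quantity $\langle\sigma_y-\sigma_x,q_{f'}\rangle$ is within $a$ of $q_{f'}(y)-q_{f'}(x)$. The classifier $f$ maximizes the former, and the maximum of the latter is $\TV(K_x,K_y)$. Therefore
\[
q_f(y)-q_f(x)\ge\TV(K_x,K_y)-2a>c(x,y).
\]
By \eqref{eq:resp}, $\sigma_x(x)=0$. Then $a\ge1$, a contradiction. The final statement follows because $G^*\ge0$.
\end{proof}

In words, \emph{a Jury with little at stake still uses all the information she is given, and the gaming that this provokes can cost more than the information is worth.} Under the response rule of \cite{BG20}, every equilibrium of a manipulation-proof noise is truthful and has gain $V_K(\mu)$. With that rule, the upper bounds below do not depend on which equilibrium is played.

\section{Hierarchical Rounding Is the Best Noise, up to a Constant}\label{sec:metric}

Suppose that every move costs the same amount $\alpha$. Then the noise can reveal the feature with probability $\alpha$ and otherwise say nothing. If costs occur at many scales, it should instead reveal coarse information often and fine information rarely. This suggests a hierarchy of partitions.

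An \emph{ultrametric} is a metric $u$ with $u(x,z)\le\max(u(x,y),u(y,z))$. For each $r>0$, its closed balls of radius $r$ form a partition $P_{u,r}$, which gets coarser as $r$ grows. Let $\Lambda(c)$ be the infimum of the $\Lambda$ for which some random ultrametric $u$ on $\X$ satisfies
\begin{equation}\label{eq:Lambda}
u(x,y)\ge c(x,y)\ \text{ always},\qquad\Ex\,u(x,y)\le\Lambda\,c(x,y),\qquad\text{for all }x,y.
\end{equation}

\begin{theorem}\label{thm:main}
For every metric cost $c$,
\[
\Lambda(c)/256\ \le\ \rho(c)\ \le\ e\,\Lambda(c).
\]
The upper bound is obtained by roundings. The lower bound holds even if the population $\pi$ is a fixed distribution of full support and only $h$ is unknown.
\end{theorem}

\subsection{From a Hierarchy to a Noise}

\begin{proof}[Proof of the upper bound]
Let $u$ satisfy \eqref{eq:Lambda}. Replacing $u$ by $\min(u,1)$, we may assume $u\le1$. With probability $1/\Lambda$, draw $u$ and an independent uniform $r\in(0,1)$, and round to $P_{u,r}$. Otherwise use the partition with one cell. Then $\sep(x,y)=\Ex\,u(x,y)/\Lambda\le c(x,y)$, so this noise $K$ is manipulation-proof.

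Fix $\mu$. Both $V_K$ and $G^*$ are unchanged when $\mu$ is replaced by $-\mu$. For $G^*$, this is because $\Lip$ is closed under $g\mapsto1-g$. So assume $\mu(\X)\le0$, and let $g\in\Lip$ have $\langle\mu,g\rangle=G^*(\mu)$. Subtracting $\min g$ does not decrease $\langle\mu,g\rangle$, so assume $\min g=0$.

Fix $u$ and define, for $r>0$,
\[
g_r(x)=\min\{g(y):u(x,y)\le r\},\qquad f_{u,r}(x)=\frac{g_r(x)-g_{er}(x)}{er}.
\]
Since $c\le u$, we have $g(x)-er\le g_{er}(x)\le g_r(x)\le g(x)$. So $f_{u,r}$ takes values in $[0,1]$. It is constant on the cells of $P_{u,r}$, and hence
\[
\sum_{B\in P_{u,r}}\mu(B)^+\ge\langle\mu,f_{u,r}\rangle.
\]
Also $g_r=g$ for small $r$ and $g_r=0$ for $r\ge1$. For sufficiently small $\eta>0$, a change of variables therefore gives
\[
\int_0^1f_{u,r}(x)\,dr=\frac1e\left(\int_\eta^1g_r(x)\frac{dr}r-\int_{e\eta}^eg_r(x)\frac{dr}r\right)=\frac1e\int_\eta^{e\eta}g(x)\frac{dr}r=\frac{g(x)}e.
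\]
By \eqref{eq:round}, $V_K(\mu)\ge\langle\mu,g\rangle/(e\Lambda)$. Theorem \ref{thm:rigid} shows that $K$ is $e\Lambda$-universal.
\end{proof}

\subsection{From a Noise to a Hierarchy}

Let $K$ be any $D$-universal noise. We first show that its signals must sometimes confine the feature, with certainty, to a small set. For a signal $s$, let $A(s)=\{y:K_y(s)>0\}$. Let $v^x$ be the distribution of $A(s)$ when $s\sim K_x$.

\begin{claim}\label{cl:local}
The distribution $v^x$ is supported on sets containing $x$. For all $x,y$ and $0<r\le1$,
\[
\|v^x-v^y\|_1\le2c(x,y)\qquad\text{and}\qquad v^x\{A:\diam A\le r\}\ge\frac r{2D}.
\]
\end{claim}
\begin{proof}
The statement about supports is immediate. By Theorem \ref{thm:rigid}, $K$ is manipulation-proof. Applying a function to the signal cannot increase total variation, which gives the first inequality.

Let $Z=\{y:c(x,y)\ge r/2\}$. Any set that avoids $Z$ has diameter at most $r$, so we may assume $Z\ne\emptyset$. For $L\ge1$, take $\mu=\delta_x-L\one_Z$. Then $\mu(\X)\le0$, and the classifier $g(y)=(r/2-c(x,y))^+$ shows that $G^*(\mu)\ge r/2$. By Theorem \ref{thm:rigid} and \eqref{eq:V},
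\[
\frac r{2D}\le\sum_s\Big(K_x(s)-L\sum_{y\in Z}K_y(s)\Big)^+.
\]
As $L\to\infty$, the right side decreases to the probability under $K_x$ that $A(s)$ avoids $Z$.
\end{proof}

To build a hierarchy, we want each $x$ to choose a set of diameter at most $4^{-j}$ for each $j$, in such a way that nearby features usually make the same choice. Conditioning $v^x$ on the diameter bound is not good enough. A change in the mass of very small sets would then be charged once at every coarser scale, and the bound would grow with the number of scales. The next claim avoids this by discarding the finer sets whenever a coarser scale has enough mass of its own.

\begin{claim}\label{cl:select}
Let $S_0,\dots,S_J$ be disjoint finite sets, let $S_{\ge j}=S_j\cup\dots\cup S_J$, and let $\beta>0$. Let $\mathcal V$ be the set of nonnegative vectors $v$ on $S_{\ge0}$ with $v(S_{\ge j})\ge\beta4^{-j}$ for all $j$. One can assign to each $v\in\mathcal V$ probability vectors $p_0(v),\dots,p_J(v)$, with $p_j(v)$ supported on $S_{\ge j}\cap\mathrm{supp}(v)$, so that
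\[
\sum_{j=0}^J4^{-j}\|p_j(v)-p_j(v')\|_1\le\frac{16}\beta\|v-v'\|_1\qquad\text{for all }v,v'\in\mathcal V.
\]
\end{claim}
\begin{proof}
Let $v_j$ be the restriction of $v$ to $S_j$, and let $m_j$ be its mass. Put $w_J=m_J$ and $p_J=v_J/w_J$. For $j=J-1,\dots,0$, put
\[
w_j=\max\Big\{m_j,\ w_{j+1}+\frac{m_j}2\Big\},\qquad p_j=\frac{v_j}{w_j}+\Big(1-\frac{m_j}{w_j}\Big)p_{j+1}.
\]
By induction,
\begin{equation}\label{eq:w}
w_j\ge\tfrac12v(S_{\ge j})\ge\tfrac12\beta4^{-j},
\end{equation}
and $p_j$ is a probability vector with the required support.

The set $\mathcal V$ is convex. Move along the segment from $v$ to $v'$ at constant speed in unit time, and denote time derivatives by dots. Each $w_j$ is continuous and piecewise linear in time. So the segment splits into finitely many pieces, on each of which every maximum is attained by a fixed branch. Since the $p_j$ are continuous, it suffices to prove on each piece that
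\begin{equation}\label{eq:goal}
\sum_j4^{-j}\|\dot p_j\|_1\le\frac{16}\beta\sum_jd_j,\qquad\text{where }d_j=\|\dot v_j\|_1.
\end{equation}

Fix a piece. Call $j$ a \emph{restart} if $j=J$ or the branch for $j$ is $w_j=m_j$. Let $\Delta_j=d_j$ at a restart, and $\Delta_j=d_j+\Delta_{j+1}$ otherwise. Since $|\dot m_j|\le d_j$, induction gives $|\dot w_j|\le\Delta_j$. We show by downward induction that
\begin{equation}\label{eq:ind}
w_j\|\dot p_j\|_1\le4\Delta_j.
\end{equation}
At a restart, $m_jp_j=v_j$. So $w_j\dot p_j=\dot v_j-\dot m_jp_j$, which has norm at most $2d_j$.

Otherwise let $\lambda=m_j/w_j\in[0,1]$. Then $w_{j+1}=(1-\lambda/2)w_j$. Since $1-\lambda\le(1-\lambda/2)^2$, we get $w_j-m_j\le(1-\lambda/2)w_{j+1}$. Also $\|p_{j+1}-p_j\|_1=\|m_jp_{j+1}-v_j\|_1/w_j\le2\lambda$. Differentiating $w_jp_j=v_j+(w_j-m_j)p_{j+1}$ gives
\[
w_j\dot p_j=(\dot v_j-\dot m_jp_{j+1})+\dot w_j(p_{j+1}-p_j)+(w_j-m_j)\dot p_{j+1}.
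\]
Therefore
\[
w_j\|\dot p_j\|_1\le2d_j+2\lambda(d_j+\Delta_{j+1})+(1-\lambda/2)\,4\Delta_{j+1}\le4d_j+4\Delta_{j+1},
\]
which proves \eqref{eq:ind}.

Now fix $i$. The indices $j$ for which $d_i$ appears in $\Delta_j$ form a run $a\le j\le i$ in which none of $a,\dots,i-1$ is a restart. For $a\le j<i$ we have $w_{j+1}\ge w_j/2$. So $4^{-j}/w_j$ falls by a factor of at least $2$ at each step of the run. By \eqref{eq:w}, its sum over the run is at most $2\cdot4^{-a}/w_a\le4/\beta$. Hence
\[
\sum_j4^{-j}\|\dot p_j\|_1\le4\sum_j\frac{4^{-j}}{w_j}\Delta_j\le\frac{16}\beta\sum_id_i,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Choose $J$ with $4^{-J}<c_{\min}$. For $j<J$, let $S_j$ consist of the subsets of $\X$ with diameter in $(4^{-j-1},4^{-j}]$. Let $S_J$ consist of the singletons. By Claim \ref{cl:local}, every $v^x$ lies in $\mathcal V$ with $\beta=1/(2D)$. Write $p_j^x=p_j(v^x)$. The two claims give
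\[
\sum_j4^{-j}\|p_j^x-p_j^y\|_1\le64D\,c(x,y).
\]

For each $j$, draw sets $A_j(x)\sim p_j^x$ for all $x$ at once, by correlated sampling \cite{KT02}. That is, generate independent uniform points $(A,t)\in S_{\ge0}\times[0,1]$, and let $A_j(x)$ be the set in the first point with $t<p_j^x(A)$. The choices of $x$ and $y$ can differ only if the first point that lies under either graph lies under just one. Hence
\[
\Pr[A_j(x)\ne A_j(y)]\le\|p_j^x-p_j^y\|_1.
\]
Define
\[
u(x,y)=\max_{0\le j\le J}4^{1-j}\,\one_{A_j(x)\ne A_j(y)}.
\]
Each term satisfies the ultrametric inequality, so $u$ does too. Given $x\ne y$, choose $1\le j\le J$ with $4^{-j}<c(x,y)\le4^{1-j}$. The set $A_j(x)$ contains $x$ and has diameter at most $4^{-j}$, so it omits $y$. It therefore differs from $A_j(y)$, and $u(x,y)\ge4^{1-j}\ge c(x,y)$. Finally,
\[
\Ex\,u(x,y)\le4\sum_j4^{-j}\|p_j^x-p_j^y\|_1\le256D\,c(x,y).
\]
Thus $\Lambda(c)\le256D$. Every task used here or in Theorem \ref{thm:rigid} can be realized, after scaling $\mu$, with any given population of full support.
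\end{proof}

\subsection{The Price of Noise Is at Most Logarithmic}

We use two known results. For every $n$-point metric, $\Lambda(c)=O(\log n)$ \cite{FRT04}. For every metric, one can sample in polynomial time a random ultrametric that satisfies \eqref{eq:Lambda} with $\Lambda=O(\Lambda(c))$ \cite{MST23}. Together with Theorem \ref{thm:main} they give the following.

\begin{corollary}\label{cor:log}
Every metric cost on $n$ features has $\rho(c)=O(\log n)$, and has an $O(\rho(c))$-universal rounding that can be sampled in polynomial time.
\end{corollary}

The logarithm is needed for natural costs and natural tasks. Call a task \emph{balanced} if exactly half the population is qualified, that is, if $\mu(\X)=0$.

\begin{corollary}\label{cor:grid}
Let $\X=\{1,\dots,m\}^d$ with $m\ge3$, and let $c(x,y)=\|x-y\|_1/(dm)$. Then $\rho(c)=\Theta(d\log m)$. For $d\ge2$, this remains true if the noise need only serve tasks with coordinatewise nondecreasing $h$. It also remains true if the noise need only serve balanced tasks.
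\end{corollary}
\begin{proof}
The upper bounds follow from Corollary \ref{cor:log}. Lower bounds on $\Lambda$ for grids are classical (see \cite{AKPW95,Bar96}), and we include a short proof. Since $\Lambda$ is scale invariant, we work with the unscaled $\ell_1$ distance.

Let $A$ be a set of diameter at most $r$. Let $b_i$ be the number of grid edges in direction $i$ with exactly one end in $A$, and put $\theta_i=b_i/|A|+1/m$. A line in direction $i$ that meets $A$ either contains such an edge or lies inside $A$. So the $i$th coordinate of a uniform point of $A$ takes any given value with probability at most $\theta_i$. For independent uniform $x,x'\in A$, it follows that $\Pr[|x_i-x_i'|+\frac12\le t]\le2t\theta_i$, and so $\Ex|x_i-x_i'|+\frac12\ge1/(4\theta_i)$. Summing over $i$ and using convexity gives $\frac1d\sum_i\theta_i\ge d/(4r+2d)$.

The grid has at most $dm^d$ edges. So any partition into sets of diameter at most $r$ cuts at least a $\frac12(\frac d{4r+2d}-\frac1m)$ fraction of them. Apply this to $P_{u,r}$, where $u$ is any ultrametric that dominates the $\ell_1$ distance. The average of $u$ over the edges is at least
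\[
\int_0^{d(m-2)/4}\frac12\Big(\frac d{4r+2d}-\frac1m\Big)dr=\frac d8\Big(\ln\frac m2-1+\frac2m\Big)=\Omega(d\log m).
\]
Thus $\Lambda(c)=\Omega(d\log m)$, and Theorem \ref{thm:main} applies.

Next suppose that $K$ guarantees a factor $D$ for nondecreasing $h$. Name any two distinct features $x,y$ so that $y\not\le x$. The task in part 2 of Theorem \ref{thm:rigid}, with $\pi$ supported on $\{x,y\}$, can be given a nondecreasing $h$. So $K$ is manipulation-proof. Let $k=\lfloor d/2\rfloor$, and let $Y$ consist of the points $(z,(m+1)\one-z)$ for $z\in\{1,\dots,m\}^k$, with a constant last coordinate if $d$ is odd. This is an antichain, so every qualification function on $Y$ has a nondecreasing extension. Every Lipschitz classifier $g$ on $Y$ has the Lipschitz extension $x\mapsto\max_{y\in Y}(g(y)-c(x,y))^+$. Hence, by Theorem \ref{thm:rigid}, the restriction of $K$ to $Y$ is $D$-universal. As $Y$ is a scaled copy of $\{1,\dots,m\}^k$, we get $D=\Omega(d\log m)$.

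Finally suppose that $K$ guarantees a factor $D$ for balanced tasks. The tasks in part 2 of Theorem \ref{thm:rigid} are balanced, so $K$ is again manipulation-proof. When $\mu(\X)=0$, Kantorovich duality identifies $G^*(\mu)$ with the transportation cost norm of $\mu$, and $V_K(\mu)=\frac12\|\sum_x\mu(x)K_x\|_1$. Since $G^*/D\le V_K\le G^*$, this norm embeds in $L_1$ with distortion at most $D$. For $d\ge2$, every such embedding has distortion $\Omega(d\log m)$ \cite[Theorem 1.1]{GORY26}.
\end{proof}

\section{Universal Noise Makes Markets Stable and Fair}\label{sec:market}

Now let $k$ Juries, each with her own task, see the same signal about each contestant. A contestant has a nondecreasing payoff $\Phi:\{0,1\}^k\to[0,1]$ over their decisions. For example, she may care only about the best college that admits her. She also has a personal cost $c'\ge c$. Both $\Phi$ and $c'$ may vary between contestants, and neither is known to the regulator or to the Juries.

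\begin{theorem}\label{thm:market}
Let $K$ be a $D$-universal rounding constructed in Theorem \ref{thm:line} or Theorem \ref{thm:main}. For any $k$ and any $k$ tasks, there are deterministic classifiers, each depending only on its own Jury's task, with the following properties.
\begin{enumerate}
\item No contestant profits from changing her feature, and no Jury can improve her accuracy.
\item Each Jury $i$ has gain at least $G^*(\mu_i)/D$, where $G^*$ is computed for the cost $c$.
\item The distribution of a contestant's decisions depends only on her true feature. In particular, for each Jury, subpopulations with the same $\pi$ and $h$ have the same false positive and false negative rates, whatever their personal costs.
\end{enumerate}
\end{theorem}
\begin{proof}
Let each Jury use her classifier from Claim \ref{cl:sep} or Theorem \ref{thm:rigid}. Compare presenting $x$ with presenting $y$ under the same partition. All $k$ decisions agree unless the partition separates $x$ from $y$. So the expected payoff rises by at most $\sep(x,y)$. For metric costs, and for upward moves under simple costs, this is at most $c(x,y)\le c'(x,y)$. A downward move under a simple cost cannot help, because every Jury uses a threshold and $\Phi$ is nondecreasing. Thus truthfulness is a best response for every contestant. Each Jury then faces the same problem as she would alone, and the three properties follow.
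\end{proof}

\emph{Remark}: The values $G^*(\mu_i)$ remain the right benchmark in a market. Jury $i$ cannot be guaranteed more, since the contestants might all have cost $c$ and care only about her. With full commitment, the Juries can attain these values together. Let $g_i\in\Lip$ be optimal for Jury $i$, draw one uniform $t\in[0,1]$, and let her accept $x$ if $g_i(x)>t$. Every Jury who accepts $y$ at $t\ge c(x,y)$ accepts $x$ at $t-c(x,y)$. So moving from $x$ to $y$ raises the expected payoff by at most $c(x,y)$.

\section{Discussion}
The proposal of \cite{BG20} succeeds when the Juries agree on the order of the features and differ only in their populations and standards. A regulator who knows the cost can then recover at least a quarter of the gain available under commitment for every Jury, and all of it under diminishing returns. When the Juries may rank the features differently, the price of noise is the price of approximating the cost by a hierarchy. On grids it grows linearly with the dimension.

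Several questions remain. For truthful equilibria under general simple costs, we have placed the worst-case factor between $2$ and $4$ but have not determined it. Our characterization does not cover asymmetric costs in several dimensions. It concerns efficiency, and a Jury who values accuracy alone may do better by making qualified contestants pay to distinguish themselves. Finally, our metric lower bounds use tasks in which little is at stake. It would be useful to know the best guarantee when a small additive loss is allowed, or when the regulator is given a short list of the tasks in the market.

\end{document}
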